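# Parameterized Verification of Data-Aware BPMN: An Elementary Proof via Growing Catalogs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calvanese, Ghilardi, Gianola, Montali and Rivkin showed that backward reachability is sound and complete for the safety of data-aware BPMN processes (DABs) over an arbitrary read-only catalog. Their argument passes through the model completion of the catalog theory. We give a short, self-contained proof under the semantics of their array encoding, allowing set and multiset insertion, cyclic foreign keys and unbounded repositories. The idea is to let the catalog grow during a run, which makes the procedure an exact breadth-first search. For acyclic catalogs, the same argument gives termination in two cases: bounded repositories, and multiset insertion with separated properties and suitably local updates. In the second case we add three provisos to the published conditions, and show that none can be dropped.

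## 1 Introduction

A business process is usually designed before the data it will read are available, so it should be verified for every content of its background database. The DAB model [3] poses this problem for BPMN. A process reads a *catalog*, and updates finitely many *case variables* and an unbounded *repository*. The main theorem of [3] says that a symbolic procedure, BackReach, is sound and complete for detecting unsafe DABs. Two companion theorems give conditions for termination.

The existing proofs [4] reduce these statements to results on relational artifact systems (RASs) [5]. The obstacle is that a guard may ask for a catalog tuple, and this existential quantifier cannot be eliminated over a fixed catalog. In [5], runs are therefore transferred to models of a *model completion*, where elimination is possible, and then back to finite databases. Termination for unbounded repositories also requires showing that each kind of update preserves a class of local formulae under preimages.

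A related line of work computes *covers*, that is, strongest quantifier-free consequences. Gulwani and Musuvathi [13] introduced them for precise reachability analysis. Their characterization by extensions of models is in [6], and simple algorithms for them are in [10]. We use the formulation of backward reachability with covers found in [11].

This suggests a question: *is there a transition system over ordinary finite catalogs whose preimages BackReach computes exactly?* There is: allow tuples to be added to the catalog before each step. Safety is unaffected, because a run can be replayed over its last catalog.

Our *first contribution* is the resulting proof of the main theorem (Theorem 1). It rests on one elimination lemma, proved by induction on the number of variables. It needs no model completion, amalgamation or compactness.

Our *second contribution* derives termination for acyclic catalogs from the same lemma, for bounded repositories (Theorem 2) and for local updates with multiset insertion and separated properties (Theorem 3). One simulation argument replaces the analysis of preimage formulae. The only external result used is Dickson's lemma.

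Our *third contribution* is a correction. Read literally, Theorem 3 of [3] is false. Our version is narrower: it adds three provisos that enforce the locality principle described informally there.

Several ingredients are known. The elimination lemma is a version for finite catalogs of the unary case of [6,10]. Assembling a database along a run goes back at least to [2]. Counting tuples by isomorphism type comes from [7,5], the bound on array indexes from [12], and termination by simulation from [1,9]. Our simplification is to put catalog growth into the transition relation, so that one lemma yields both exact preimages and the simulation.

## 2 Data-aware BPMN

We recall the model of [3], with the conventions of the array encoding [5] on which BackReach operates.

### 2.1 The Data Schema

There are finitely many types, divided into *primitive* types and *id* types. Each has the value $\mathtt{undef}$ and at least one other value. Primitive domains may be finite, while identifiers are in infinite supply. We fix finitely many constants: those of the process and property under study, $\mathtt{undef}$, and all elements of the finite types.

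A *data schema* consists of catalog relations, repository relations and case variables. Each id type is the type of the primary key of one catalog relation. Other attributes of that type are foreign keys.

**Catalogs.** We view a catalog $C$ as a many-sorted structure. A primitive sort is its whole domain. An id sort consists of $\mathtt{undef}$ and finitely many keys, including those named by constants. Each non-key attribute is a unary function $f$ satisfying
$$f(x)=\mathtt{undef}\iff x=\mathtt{undef}.$$
A catalog atom $R(x,y_1,\dots,y_n)$ abbreviates $x\ne\mathtt{undef}\wedge\bigwedge_i f_i(x)=y_i$.

An *extension* of $C$ is a catalog obtained by adding finitely many tuples, possibly none. We use the following fact throughout:

> On elements of $C$, terms and quantifier-free formulae have the same values in $C$ as in every extension.

**Guards.** A *guard* is a disjunction of conjunctions of equalities, catalog atoms, their negations, and repository atoms. Some of its variables are designated as *answer variables*. All variables other than case variables are chosen existentially. A guard is *repo-free* if it mentions no repository relation.

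The grammar of [3] also permits negated repository atoms, although that paper treats all guards as existential. We handle these atoms at the end of Section 3.3.

### 2.2 Updates and Their Impact on Data

An *update specification* consists of a guard, called its precondition, and one of the following effects. Their arguments are answer variables or constants. A case variable used as an argument abbreviates an answer variable equated to it.

- **Insert&set** inserts a tuple $\vec u$ into a repository relation and assigns some case variables. Either part may be absent. *Multiset* insertion adds a copy of $\vec u$. *Set* insertion also removes any old tuple that agrees with $\vec u$ on a designated set $K$ of attributes.
- **Delete&set** removes a tuple $\vec u$, which must be present, and assigns some case variables.
- **Conditional update** rewrites every tuple $\vec v$ of a relation by a nested if-then-else expression. Its filters are repo-free and, as the RAS format requires, quantifier-free in the notation above.

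An atomic task or event evaluates its precondition and applies its effect in one step. A nonatomic task evaluates the precondition on activation and applies the effect on completion. Its effect may only assign case variables.

### 2.3 Process Schema and Execution Semantics

A DAB attaches update specifications to a block-structured BPMN diagram. We only need the fact that the diagram determines a finite *control graph*. Its nodes, the *control states*, are the assignments of lifecycle states to blocks that are reachable when data are ignored. They also record the disjunct through which each active task was started. An edge may test a condition on case variables, and may perform an atomic update, an activation or a completion.

A run has a fixed catalog. It starts in the initial control state, with undefined case variables and an empty repository.

## 3 Parameterized Verification of Safety Properties

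### 3.1 Array-Based Systems and Safety Checking

A *system* has finitely many *tables* with typed columns, each column being an array in the sense of [5]. A table either has a prescribed size or is unbounded. A *state* $(C,a)$ consists of a catalog, a finite nonempty set of *slots* for each table, and a row $a[j]$ of elements of $C$ in each slot $j$. The initial condition $\iota$ requires every slot to hold a constant row specified for its table.

A *rule* chooses distinct slots $\vec e=e_1,\dots,e_k$ of specified tables, and values $\vec d$, satisfying a quantifier-free guard $\gamma(a[\vec e],\vec d)$. It then simultaneously writes

- $t_i(a[\vec e],\vec d)$ into each $e_i$, and
- $g_R(a[j],a[\vec e],\vec d)$ into every other slot $j$ of each table $R$.

Here $t_i$ and $g_R$ are tuples of terms. They may contain if-then-else with quantifier-free conditions, which can be unfolded inside any formula.

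Undesired states are described by finitely many *target rules*, which change nothing. The system is *unsafe* if some run from an initial state reaches a state where a target rule can fire.

**Backward reachability.** A *state formula* is a finite disjunction of assertions "there are distinct slots $\vec\jmath$ with $\psi(a[\vec\jmath\,])$", where $\psi$ is quantifier-free.

To regress such an assertion through a rule, distinguish which of the $\vec\jmath$ coincide with which of the $\vec e$, and substitute the written rows into $\psi$. Each case asserts that there are distinct slots whose rows satisfy a formula $\exists\vec d\,(\gamma\wedge\psi')$. Replace this formula by its *cover*, its strongest quantifier-free consequence in the entries of those rows. The disjunction over all cases, rules and disjuncts of $\Phi$ is a state formula $\mathrm{Pre}(\Phi)$.

Let $\Phi_0$ be the result of regressing *true* through the target rules, and let $\Phi_{k+1}=\mathrm{Pre}(\Phi_k)$. In round $k=0,1,\dots$, the procedure makes two tests:

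1. If $\Phi_k\wedge\bigwedge_{i<k}\neg\Phi_i$ is unsatisfiable, it returns *safe*.
2. Otherwise, if $\Phi_k\wedge\iota$ is satisfiable, it returns *unsafe*.

Our first lemma computes covers and explains their meaning. For example, "some user has name $x$" depends on the catalog, but it holds in some extension exactly when $x\ne\mathtt{undef}$.

**Lemma 1.** *From a quantifier-free $\varphi(\vec x,\vec y)$ one can compute a quantifier-free $\varphi^\flat(\vec x)$ such that, for every catalog $C$ and tuple $\vec c$ in $C$,*
$$C\models\varphi^\flat(\vec c)\iff\text{some extension of }C\text{ satisfies }\exists\vec y\,\varphi(\vec c,\vec y).$$

*Proof.* Call a term *simple* if it is one of the $\vec y$ or contains none of them. Treat the disjuncts of a disjunctive normal form separately, and name subterms by additional variables in $\vec y$. We may then assume that $\varphi$ is a conjunction of literals
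$$t=t',\qquad t\ne t',\qquad f(y)=t,$$
with $t,t'$ simple and $y\in\vec y$. Substituting a simple term for some $y$ preserves this form.

We use induction on the length of $\vec y$, taking $\varphi^\flat=\varphi$ if it is zero. Let $T$ consist of the constants, the $\vec y$, and the simple terms occurring in $\varphi$. Put
$$\varphi^\flat=\varphi^{\rm new}\vee\bigvee_{y\in\vec y}\ \bigvee_{t\in T\setminus\{y\}}(\varphi[t/y])^\flat,$$
using only well-typed substitutions. The formula $\varphi^{\rm new}$ is false if some $y$ has a finite type. Otherwise it is obtained from $\varphi$ in two steps:

- (i) Replace each literal $f(y)=t$ by $t\ne\mathtt{undef}$, together with $t=t'$ for every literal $f(y)=t'$ with the same left side.
- (ii) Evaluate every equation involving a variable of $\vec y$, negated or not: it is true if its sides are identical, and false otherwise.

Suppose $\varphi(\vec c,\vec y)$ has a solution in an extension. If some $y$ has the same value as some $t\in T\setminus\{y\}$, induction gives $(\varphi[t/y])^\flat(\vec c)$. Otherwise, every $y$ is defined and has an infinite type, since $T$ contains all constants. The literals introduced in (i) then hold, and the evaluations in (ii) are correct. Thus $\varphi^{\rm new}(\vec c)$ holds in the extension, and hence in $C$.

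Conversely, if $(\varphi[t/y])^\flat(\vec c)$ holds, induction supplies a solution. Suppose $\varphi^{\rm new}(\vec c)$ holds. Give the $\vec y$ pairwise distinct values, different from those of all other terms of $T$, choosing identifiers outside $C$. The evaluations in (ii) are correct, so all literals present after (i) hold. In particular, the literals $f(y)=t$ prescribe defined and consistent attribute values for the new keys. Add these keys with these values, add one spare key of each id type, and fill the remaining attributes with arbitrary defined values. This extension satisfies $\varphi$. ∎

The formula $\varphi^\flat$ is the cover of $\exists\vec y\,\varphi$. It follows from $\varphi$, by taking the trivial extension. If it holds of $\vec c$, then every quantifier-free consequence of $\exists\vec y\,\varphi$ holds of $\vec c$ in an extension, and hence in $C$.

**Lemma 2.** *Both satisfiability tests are decidable.*

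*Proof.* The conditions $\iota$ and $\neg\Phi_i$ survive the removal of slots. In each unbounded table we may therefore keep only the witnesses for $\Phi_k$, or one slot if there are none. This leaves finitely many table sizes to try. For each choice, the test is a quantifier-free formula about the entries.

Given a solution of this formula, keep only the keys that are values of constants or of its subterms. Add a spare key of each id type, and redirect dangling foreign keys to the spares. All subterms retain their values, and the number of keys is now bounded. Up to renaming objects that are not constants, there are finitely many such catalogs and assignments, and we can try them all. ∎

This shrinking also applies to infinite models of the catalog axioms. Our tests and covers therefore agree with those taken modulo these axioms in [5,11].

**Letting the catalog grow.** A *move* first extends the catalog and then fires a rule. A state is *bad* if it has a move by a target rule. Let $\delta(s)\in\mathbb N\cup\{\infty\}$ be the least number of moves from $s$ to a bad state.

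**Lemma 3.**

1. *The system is unsafe if and only if $\delta(s)<\infty$ for some initial state $s$.*
2. *A state satisfies $\Phi_k$ if and only if some sequence of $k$ moves takes it to a bad state.*

*Proof.* (1) An ordinary run is a sequence of moves. Conversely, take moves from an initial state to a bad state, followed by a target move. Replay them with the same choices, using the last catalog from the start. All guards and written terms keep their values, so we obtain an ordinary run witnessing unsafety.

(2) By Lemma 1, the cover of $\exists\vec d\,(\gamma\wedge\psi')$ holds exactly when suitable $\vec d$ exist in an extension. Hence $\Phi_0$ defines the bad states, and $\mathrm{Pre}(\Phi)$ defines the states with a move into $\Phi$. Use induction on $k$. ∎

### 3.2 Verification Problems for DABs

A *property* is a guard that may also inspect the control state. This includes all properties of [3]. A DAB is *unsafe* if, for some catalog, a run reaches a snapshot satisfying the property. It is *repo-bounded* if each repository relation has a given capacity that no step may exceed.

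**From DABs to systems.** We spell out the translation outlined in [3]. One-slot tables hold the control state, the case variables, and *buffers* for the values that active nonatomic tasks will assign. There is one buffer per nonatomic task and disjunct. Activation fills it, completion copies it to the case variables, and every rule clears the buffers that are not in use afterwards.

Each repository relation becomes a table, whose size is its capacity if one is given. An extra flag distinguishes *used* rows from the *blank* row, which is entirely undefined.

Take an edge of the control graph and a disjunct of its precondition, if it has one. The corresponding rule tests and updates the control state, and checks the edge's condition and the disjunct. The variables other than case variables form $\vec d$. Each repository atom $R(\vec y)$ chooses a used slot of $R$ holding $\vec y$. Effects are implemented as follows.

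- An assignment writes the case variables.
- Multiset insertion chooses a blank slot and writes $\vec u$ there.
- Set insertion chooses a blank slot, or a used slot agreeing with $\vec u$ on $K$, and writes $\vec u$ there. It blanks all other used slots agreeing with $\vec u$ on $K$.
- Deletion adds $R(\vec u)$ to the disjunct, unless it is already there, and blanks the slot chosen for this atom.
- A conditional update applies its if-then-else expression to each used row.

We make one rule for each way the chosen slots can coincide. The property gives target rules in the same manner, separately for each control state.

Forgetting blank slots turns a run of the system into a run of the DAB. Conversely, a DAB run of length $n$ is reproduced with $n+1$ slots in each unbounded table. So the DAB is unsafe exactly when the system is. **BackReach** is the procedure of Section 3.1 applied to this system.

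### 3.3 Verification Results

We begin with the main theorem of [3].

**Theorem 1.** *For DABs with set or multiset insertion, BackReach is sound and complete: every answer it returns is correct, and it returns* unsafe *on every unsafe input.*

*Proof.* Each round is effective by Lemmas 1 and 2. By Lemma 3(2), round $k$ returns *safe* exactly when no state has $\delta=k$.

If the procedure returns *unsafe*, an initial state satisfies some $\Phi_k$, and the DAB is unsafe by Lemma 3.

Conversely, suppose the DAB is unsafe, and take an initial state with $\delta=n<\infty$. A shortest sequence of moves from it to a bad state visits states with $\delta=n,n-1,\dots,0$. So none of the rounds $0,\dots,n$ returns *safe*, and *unsafe* is returned by round $n$. In particular, *safe* is returned only for safe DABs. ∎

The proof also gives a termination criterion:

> (∗) BackReach runs forever if and only if the DAB is safe and $\delta$ takes arbitrarily large finite values.

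**Definition 1.** A DAB is *acyclic* if the foreign keys of its catalog schema form no directed cycle.

In an acyclic DAB there are finitely many terms in any finite tuple $\vec x$ of variables and the constants. The *profile* of a tuple is the conjunction of all equations and disequations between these terms that it satisfies. Tuples of given types have finitely many profiles. Tuples with equal profiles, even in different catalogs, satisfy the same quantifier-free formulae. Their images under a tuple of terms, possibly with if-then-else, therefore have equal profiles too.

**Theorem 2.** *BackReach terminates on acyclic, repo-bounded DABs with set or multiset insertion.*

*Proof.* The entries of all slots form a tuple of fixed length. Its profile determines which state formulae hold, and hence determines $\delta$ by Lemma 3(2). Thus $\delta$ takes finitely many values, and (∗) applies. ∎

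For unbounded repositories, we restrict comparisons between rows.

**Definition 2.** A guard or property is *separated* if each disjunct is repo-free or has the form $\chi\wedge R(\vec y)\wedge\xi$, where $R$ is a repository relation, $\chi$ and $\xi$ are repo-free, and $R(\vec y)\wedge\xi$ contains no case variable, control variable or variable of $\chi$.

The definition in [3] also requires different disjuncts to use different variables, which we do not need. Call a set or delete&set update a *load* when it is executed through a disjunct containing a repository atom. For a deletion, we count the added atom $R(\vec u)$.

**Theorem 3.** *Let an acyclic DAB with multiset insertion satisfy the conditions of [3]:*

1. *Every update that inserts a tuple has a repo-free precondition.*
2. *Every set update either has a repo-free precondition, or has a separated one and assigns all case variables.*
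3. *Every delete&set update has a separated precondition and assigns all case variables.*
4. *Every conditional update has a repo-free boolean precondition, and its effect mentions only constants and the tuple being rewritten.*

*Assume also the following provisos:*

- *(a) The precondition of a deletion remains separated when $R(\vec u)$ is added to each disjunct lacking it.*
- *(b) The values assigned by a load do not include both a variable of $\chi$ and a variable of $R(\vec y)\wedge\xi$.*
- *(c) In the control graph, no load takes effect while a nonatomic task that is not a load is active.*

*Then BackReach terminates on every separated property.*

The provisos hold, for instance, if tasks are atomic, deletions remove the retrieved tuple, and loads assign only its components and constants.

*Proof.* Call a rule *local* if $\vec d$ splits into $\vec d_1,\dots,\vec d_k$ so that, writing $z_i=(a[e_i],\vec d_i)$:

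- its guard is a conjunction $\bigwedge_i\gamma_i(z_i)$;
- each written row $t_i$ depends on a single $z_m$, not necessarily $z_i$;
- each $g_R$ depends only on the row it rewrites.

*All rules are local.* Keep the case variables and the buffers of non-loads in one slot, the *case slot*. Give the control state and each other buffer a slot of its own. The control slot is only compared with, and overwritten by, constants.

In a rule that is not part of a load, attach all data variables to the case slot. The new case row and any inserted row depend only on this part, and the test for a blank slot is a separate conjunct. Each $g_R$ is the identity or has the required form by condition 4.

A load reads one repository slot, by separation and (a). Attach the variables of $\chi$ to the case slot, and those of $R(\vec y)\wedge\xi$ to the repository slot. The guard splits, and the retrieved row is kept or blanked. By (b), the assigned values come from one side, to which we attach any unconstrained answer variables. Conditions 2 and 3 overwrite all case variables, and by (c) the buffers in the case slot are cleared. So the new case row depends on one side only. A nonatomic load passes the same values through its own buffer, in two local steps. Target rules split in the same way.

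*Local rules can be simulated.* Write $s\preceq s'$ if some injection $h$ from the slots of $s$ to those of $s'$ preserves tables and profiles of rows. Suppose $s=(C,a)\preceq s'=(C',a')$, and a local rule moves $s$ to $r$. Let $\theta_i$ be the profile of $z_i$ in this move, and obtain $\theta_i^\flat$ by eliminating the variables for $\vec d_i$.

By Lemma 1, $a[e_i]$ satisfies $\theta_i^\flat$. The row $a'[h(e_i)]$ has the same profile, so it satisfies $\theta_i^\flat$ in $C'$ and in all its extensions. Apply Lemma 1 successively for $i=1,\dots,k$. This gives one extension of $C'$ and values $\vec d_i'$ such that each $(a'[h(e_i)],\vec d_i')$ has profile $\theta_i$.

By locality, the rule fires with these choices, and the rows written into $j$ and $h(j)$ have equal profiles for every slot $j$. Thus $s'$ moves to some $r'$ with $r\preceq r'$. Applying this along a sequence of moves and a final target move yields
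$$s\preceq s'\ \Longrightarrow\ \delta(s')\le\delta(s).$$

*Counting.* If BackReach runs forever, there are states $s_0,s_1,\dots$ with $\delta(s_n)=n$. For each state, count the slots of each table and profile, obtaining a vector in a fixed $\mathbb N^N$. Dickson's lemma [8] states that every infinite sequence $v_0,v_1,\dots$ in $\mathbb N^N$ has indices $i<j$ with $v_i\le v_j$ componentwise. For these indices $s_i\preceq s_j$, so $j=\delta(s_j)\le\delta(s_i)=i$, a contradiction. ∎

**Example 1 (no proviso can be dropped).** Take no catalog relations, a binary repository relation $R$ over an infinite type, and case variables $\mathbf{old},\mathbf{src},\mathbf{dst}$. The process executes a block $H$ and repeats it while $\mathbf{old}=\mathbf{src}$. The property says that $H$ is completed, $\mathbf{old}=\mathbf{src}$, and $\mathbf{dst}=c$, where $c$ is a defined constant. Consider three choices of $H$.

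- (a) An atomic task with precondition $z=\mathbf{dst}\wedge R(u,v)$ deletes $(z,v)$ and sets $(\mathbf{old},\mathbf{src},\mathbf{dst}):=(u,u,v)$.
- (b) An atomic task with the same precondition sets $(\mathbf{old},\mathbf{src},\mathbf{dst}):=(z,u,v)$.
- (c) Two tasks run in parallel. A nonatomic one has precondition $z=\mathbf{dst}$ and sets $\mathbf{old}:=z$. An atomic one has precondition $R(u,v)$ and sets $(\mathbf{old},\mathbf{src},\mathbf{dst}):=(\mathtt{undef},u,v)$.

Each DAB meets the printed hypotheses of [3, Theorem 3] and violates only the corresponding proviso. Each is safe, since its repository stays empty.

Now consider a state in which $H$ is enabled, $R$ is a simple directed path $v_0,\dots,v_n=c$ of defined values, and $\mathbf{dst}=v_0$. An execution of $H$ can end with $\mathbf{old}=\mathbf{src}$ precisely by advancing $\mathbf{dst}$ along one edge. Hence $n\le\delta<\infty$ in this state. Since $n$ is arbitrary, BackReach diverges by (∗).

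**Negated repository atoms.** These atoms do not occur under the hypotheses of Theorem 3. If $\neg R(\vec u)$ is read existentially, it just chooses a slot not holding $\vec u$, and nothing above changes. If it means that $\vec u$ is absent, it is not a RAS guard, and the translation must be extended. For unbounded tables we allow faulty tests and check at the end that no fault occurred, a familiar device for lossy machines [14].

**Proposition 1.** *With the following extension of the translation, Theorems 1 and 2 also hold when guards and properties can test that a repository tuple is absent.*

*Proof.* For a bounded table, a rule can choose and test all slots. Give each unbounded table two extra columns *name* and *next*, and a variable *head*, all of a new infinite primitive type and initially undefined. Also give its slots two permanent marks, *linked* and *spoiled*. The original effects leave these columns and marks alone. The system has three phases.

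1. Repeatedly choose an unlinked slot and a defined value $n$. Link the slot, set $(\mathit{name},\mathit{next},\mathit{head}):=(n,\mathit{head},n)$, and spoil all other slots of the table named $n$.
2. Run the DAB, inserting only into linked slots. Instead of testing $\neg R(\vec u)$, spoil every used slot of $R$ holding $\vec u$. The rules of the property, treated likewise, start phase 3.
3. Repeatedly choose a linked, unspoiled slot named *head*, and copy its *next* to *head*. The target is that all heads are undefined in this phase.

A genuine unsafe run can be reproduced with distinct names. Then no slot is spoiled, and phase 3 succeeds.

Conversely, suppose phase 3 succeeds. Number the linked slots of a table $1,\dots,m$ in order of linking, with names $n_1,\dots,n_m$. An unspoiled slot named $n_i$ has number at least $i$. If $m>0$, the traversal thus starts at $m$, descends by at most one at each step, and can end only after visiting $1$. It visits every linked slot, so none is spoiled, and all the absence tests were true. The extended translation therefore preserves and reflects unsafety, and the earlier proofs apply. ∎

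## 4 Conclusion and Discussion

When the catalog may grow, round $k$ of BackReach discovers exactly the states at distance $k$ from a violation. Soundness and completeness follow from this description. On safe inputs, termination amounts to a bound on the finite distances. For acyclic catalogs, the bound comes from finiteness of profiles when the repository is bounded, and from Dickson's lemma under the hypotheses of Theorem 3.

Our results concern the procedure as a mathematical algorithm, not the heuristics of its implementation in MCMT, and we claim no new complexity bound. The argument depends on guards remaining true when the catalog grows, so it does not cover universal queries over the catalog.
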